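\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ex}{\mathrm{Exp}}
\newcommand{\Er}{\mathrm{Erl}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks
\begin{document}

\title{Self-Preemptive Packet Management Is AoI-Optimal Within a Sharp Factor of Two in Increasing Convex Order for Multi-Source M/M/1 Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ independent Poisson sources of arbitrary rates that share one exponential server with a common service rate. Under the source-aware self-preemptive policy, each source holds at most one place in a first-come first-served queue and keeps its newest packet there. We compare the age of information (AoI) under this policy with the AoI under every other policy, causal or not. For every nondecreasing convex penalty applied equally to all sources, the total penalty of the self-preemptive policy is at most that of the other policy with its ages doubled. This covers all moments and the moment generating function (MGF) at once. The same guarantee holds for each group of sources, against any policy that does not take service away from the remaining sources. The factor two cannot be reduced for this class of penalties. For the sum average AoI, the policy is within a factor $\kappa+8/N$ of the best causal policy, where $\kappa\approx1.536$ is explicit and is sharp as $N\to\infty$. The proofs use an explicit distribution that stochastically dominates the AoI of a source and whose mean is too large by at most one mean service time.
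\end{abstract}

\section{Introduction}
A sink that follows several processes over one link needs recent samples of all of them. The age of information (AoI) of a source is the current time minus the time stamp of its newest packet at the sink \cite{KYG,YK}. When sources compete for the link, their ages depend on the packet management policy, which decides what is kept, replaced, and served.

Moltafet, Leinonen, and Codreanu \cite{MLC1} proposed source-aware policies, in which a packet is replaced only by a newer packet of the same source; see also \cite{Pappas}. Using stochastic hybrid systems \cite{YK,Y}, they found the moment generating function (MGF) of the AoI for two sources under the \emph{self-preemptive} and \emph{non-preemptive} policies \cite{MLC2}. The self-preemptive policy had the lowest sum average AoI among those they compared. They stressed that higher moments also matter, and noted that the calculation grows exponentially with the number of sources. The matrix models of Gamgam and Akar \cite{GA} for related per-source queues have the same growth. These works leave open how far such a policy can be from the best possible one, in the mean or in any higher moment.

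Guarantees are known for other policies. With exponential service and \emph{synchronized} arrivals, preemptively serving the newest packet of the source of maximum age is optimal for all symmetric nondecreasing penalties \cite{SUK}. With independent arrivals, randomized policies tuned to the system parameters achieve a factor $4$ in discrete time \cite{KM} and a factor $3$ among non-preemptive policies in continuous time \cite{S}; see also \cite{SV2}. These results allow weights and unequal service times, which we do not treat, but they concern only the average AoI.

Here we determine the worst case of the self-preemptive policy for independent Poisson sources and a common exponential server. The policy uses no rates and no ages. Nevertheless, for all convex penalties at once, no group of sources can improve its ages by more than a factor of two without taking service from the other sources. The factor two is sharp. For the sum average AoI against causal policies, the sharp factor for many sources is $\kappa\approx1.536$. We also give a formula for the average AoI of each source that is accurate to one mean service time, for any number of sources and any rates.

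Several tools come from earlier work. The product form and time reversal of the occupancy chain are classical \cite{Kelly}. Writing the AoI distribution through delivery cycles is standard \cite{Inoue}, and stochastic orders were used to bound the AoI in queues without replacement in \cite{IM}. Our rearrangement step is a case of the inequality for distributions with given marginals \cite{Tchen}. The single-source optimum with a price per delivery, and the threshold rule that attains it, are due to Saurav and Vaze \cite{SV1}.

\section{System Model}
The set of sources is $\cN=\{1,\dots,N\}$. Source $i$ generates packets as a Poisson process of rate $\lambda_i>0$. Service times are exponential with rate $\mu$. By memorylessness, we may represent the server by a Poisson process of \emph{epochs} of rate $\mu$: at each epoch the packet in service, if there is one, is delivered. These $N+1$ processes are independent and are defined on the whole time axis.

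We write $\Ex(\lambda)$ for the exponential law of rate $\lambda$, and $\Er(k)$ for the law of a sum of $k$ independent service times. The notation $A\le_{\rm st}B$ means that $\Pr(A>u)\le\Pr(B>u)$ for all $u$.

\subsection{Packet Management Policies}
In the two source-aware policies, a packet whose source is absent from the system opens a \emph{slot} at the end of the queue. Slots are served in order. A packet whose source already has a waiting slot replaces the packet in that slot. If the slot is in service, the self-preemptive policy still replaces the packet, while the non-preemptive policy discards the new one. For $N=2$ these are the policies of \cite{MLC2}. We denote the stationary AoI of source $i$ under them by the random variables $\Delta_i$ and $\hat\Delta_i$, respectively.

A general \emph{policy} $\pi$ is any rule that delivers at most one previously generated packet at each epoch. It may store, reorder, preempt, discard, and idle, and it may know the future. It is \emph{causal} if its actions up to time $t$ depend only on the generation times and epochs up to $t$ and on independent randomization. It starts at time $0$ with an empty system and zero ages, and $\Delta_i^\pi(t)$ is its AoI for source $i$.

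A \emph{penalty} is a nonnegative, nondecreasing, convex function $f$ on $[0,\infty)$. For a nonempty group $G\subseteq\cN$ and $c>0$, let
\begin{equation}
C_G^\pi(f,c)=\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\sum_{i\in G}\E f\big(c\,\Delta_i^\pi(t)\big)\dd t .
\end{equation}

To compare policies on a group, run the self-preemptive policy in steady state on the same generation times and epochs. An epoch is \emph{available to $G$} unless that policy uses it to deliver a packet of a source outside $G$. In particular, all idle epochs are available. A policy is \emph{admissible for $G$} if it delivers packets of $G$ only at available epochs. Every policy is admissible for $G=\cN$.

\subsection{Summary of the Main Results}
\begin{theorem}\label{th:two}
(a) For all $N$, all rates, every nonempty $G\subseteq\cN$, every policy $\pi$ admissible for $G$, and every penalty $f$,
\begin{equation}\label{eq:two}
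\sum_{i\in G}\E f(\Delta_i)\le C_G^\pi(f,2).
\end{equation}
(b) For every $c<2$ there are a system, a penalty $f$, and a causal policy $\pi$ with $\sum_{i\in\cN}\E f(\Delta_i)>C_\cN^\pi(f,c)$.
\end{theorem}
\begin{proof}
See Sections \ref{sec:upper} and \ref{sec:sharp}.
\end{proof}

For example, take $G=\cN$ and $f(u)=e^{su}$ with $s\ge0$. The sum of the MGFs at $s$ is then at most the long-run sum of the MGFs of any policy at $2s$. With $f(u)=u^k$, $k\ge1$, the $k$th root of the sum of the $k$th moments is within a factor two of its minimum. Part (b) concerns the whole class of penalties. A single penalty can have a smaller constant, as the next theorem shows. For $x>0$, put
\begin{equation}\label{eq:gh}
g(x)=\frac{1+x}{2}+\frac1{2(1+x)},\qquad h(x)=g(x)+1-e^{-x},\qquad
\kappa=\max_{x>0}\frac{h(x)}{g(x)}\approx1.536 .
\end{equation}
The maximum is attained at a unique point $x_*\approx1.49$; see Appendix \ref{app:ineq}.

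\begin{theorem}\label{th:mean}
Let $C^*$ be the infimum of $C^\pi_\cN(f,1)$ over causal policies, for $f(u)=u$.

(a) For all $N$ and all rates, $\sum_i\E\Delta_i\le(\kappa+8/N)\,C^*$.

(b) If $\lambda_i=(1+x_*)\mu/N$ for all $i$, then $\sum_i\E\Delta_i/C^*\to\kappa$ as $N\to\infty$.
\end{theorem}
\begin{proof}
See Section \ref{sec:mean}.
\end{proof}

Both theorems come from describing the whole system by one scalar variable. Let $V$ have the density
\begin{equation}\label{eq:p}
p(v)\propto e^{-\mu v}\prod_{j=1}^N(1+\lambda_jv),\qquad v\ge0 .
\end{equation}
For $\lambda,v>0$, let
\begin{equation}\label{eq:D}
D_\lambda(v)=BUv+X+\min(\xi,v).
\end{equation}
Here $B$ is Bernoulli with mean $\lambda v/(1+\lambda v)$, $U$ is uniform on $[0,1]$, $X$ and $\xi$ are $\Ex(\lambda)$, and the four variables are independent. We write $D_\lambda(V)$ for the mixture of these laws over \eqref{eq:p}.

\begin{theorem}\label{th:law}
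For all $N$, all rates, and every source $i$, we have $\Delta_i\le_{\rm st}D_{\lambda_i}(V)$, and
\begin{equation}\label{eq:one}
\frac{\E h(\lambda_iV)}{\lambda_i}-\frac1\mu\;\le\;\E\Delta_i\;\le\;\frac{\E h(\lambda_iV)}{\lambda_i}=\E D_{\lambda_i}(V).
\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{sec:tech} and Appendix \ref{app:one}.
\end{proof}

Thus the two laws are within Wasserstein distance $1/\mu$ of each other. For $0<s<\min(\lambda_i,\mu)$, the MGF satisfies
\begin{equation}\label{eq:mgf}
\E e^{s\Delta_i}\le\E\left[\frac{\lambda_i\big(\lambda_i-se^{-(\lambda_i-s)V}\big)\big(s+\lambda_i(e^{sV}-1)\big)}{s(\lambda_i-s)^2(1+\lambda_iV)}\right].
\end{equation}
The factor $1+\lambda_iV$ cancels against \eqref{eq:p}, so \eqref{eq:one} and \eqref{eq:mgf} can be evaluated in $O(N^2)$ arithmetic operations. For $N=2$ and $\lambda_1=\lambda_2=\mu=1$, the upper bound in \eqref{eq:one} is $2.55$, and the exact value from \cite[Theorem~2]{MLC1} is $73/30\approx2.43$.

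For the non-preemptive policy we obtain a guarantee with an additive term that does not grow with $N$.

\begin{theorem}\label{th:np}
For all $N$, all rates, and every source $i$, there is a coupling with $\Delta_i\le\hat\Delta_i\le\Delta_i+S_i$ and $S_i\le_{\rm st}\Er(2)$. Hence, for $f(u)=u^k$ with an integer $k\ge1$, and for every $\pi$ admissible for $G$,
\[
\Big(\frac1{|G|}\sum_{i\in G}\E\hat\Delta_i^k\Big)^{1/k}\le2\Big(\frac{C^\pi_G(f,1)}{|G|}\Big)^{1/k}+\frac{k+1}{\mu}.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:np}.
\end{proof}

From now on we choose the unit of time so that $\mu=1$.

\section{The Time-Reversal Technique to Bound the AoI}\label{sec:tech}
The \emph{occupancy} $q(t)$ is the list of the sources that hold a slot, in service order. Under both source-aware policies, it is the Markov chain that appends an absent source $j$ at rate $\lambda_j$ and deletes the first entry at rate $1$.

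Let $\nu(q)=\nu_0\prod_{j\in q}\lambda_j$, where $\nu_0$ is the normalizing constant. Consider also the chain that \emph{prepends} an absent source $j$ at rate $\lambda_j$ and deletes the \emph{last} entry at rate $1$. The two chains have the same exit rate in every state, and $\nu(qj)=\nu(jq)=\lambda_j\nu(q)$. Hence $\nu$ is stationary, and the second chain is the time reversal of the first \cite[Theorem~1.13]{Kelly}.

Under $\nu$, a given set $H$ of sources fills the queue with probability $\nu_0|H|!\prod_{j\in H}\lambda_j$, and all its orders are equally likely. If $K$ is the stationary queue length, the mixture $\Er(K+1)$ therefore has the density
\begin{equation}\label{eq:erl}
\nu_0\sum_{H\subseteq\cN}|H|!\prod_{j\in H}\lambda_j\cdot\frac{v^{|H|}e^{-v}}{|H|!}=\nu_0e^{-v}\prod_{j=1}^N(1+\lambda_jv)=p(v).
\end{equation}

Fix a source $i$ and write $\lambda=\lambda_i$. Place a typical delivery of source $i$ at time $0$; that is, use the Palm distribution of these deliveries. Define:
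\begin{itemize}
\item $W_0$, the lifetime of the slot that has just ended;
\item $T$, the age of the delivered packet;
\item $X$, the time until source $i$ opens its next slot;
\item $W_1$, the lifetime of that next slot, and $Y=X+W_1$.
\end{itemize}
Let $q'(t)$ be the stationary occupancy chain of the system \emph{without} source $i$.

\begin{lemma}\label{lem:cycle}
Under the self-preemptive policy, these variables can be generated as follows. Take $q'(\cdot)$, $X\sim\Ex(\lambda)$, and $\xi\sim\Ex(\lambda)$ independent, and put $K_0=|q'(0)|$ and $K_1=|q'(X)|$. Given all of these, $W_0\sim\Er(K_0+1)$ and $W_1\sim\Er(K_1+1)$ are independent. Finally, $T=\min(\xi,W_0)$.
\end{lemma}
\begin{proof}
Deliveries of source $i$ that leave the list $q$ behind occur at rate $\nu(iq)=\lambda\nu(q)$. So the list left behind has the stationary law of $q'$. Given this transition, the past and the future of the occupancy are independent.

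The past is the reversed chain started at $iq$. New entries join in front of $i$, so $i$ is removed by the $(|q|+1)$th deletion. This gives the law of $W_0$.

In the future, the other sources evolve as $q'$ until the independent time $X$. Source $i$ then needs $K_1+1$ epochs, which gives the law of $W_1$.

Packets that source $i$ generates while it holds a slot do not affect the occupancy. Given the occupancy path, they form a Poisson process of rate $\lambda$ within the slot. The delivered packet is the last of them, or the packet that opened the slot if there is none. This gives $T$.
\end{proof}

Since $q'$ is stationary and independent of $X$, the pairs $(X,W_0)$ and $(X,W_1)$ have the same law. In each pair the two variables are independent. By \eqref{eq:erl} applied to $q'$, the common law $W$ of $W_0$ and $W_1$ has density proportional to $e^{-w}\prod_{j\ne i}(1+\lambda_jw)$.

We now prove the stochastic bound in Theorem \ref{th:law}. Averaging over delivery cycles (the Palm inversion formula) gives, for nonnegative $\phi$,
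\begin{equation}\label{eq:palm}
\E\phi(\Delta_i)=\frac1{\E Y}\,\E\int_0^{X+W_1}\phi(T+u)\dd u,\qquad \E Y=\frac1\lambda+\E W .
\end{equation}
The difficulty is that $T$ and $W_1$ are dependent through the transient behavior of $q'$. We remove it by replacing $W_1$ with $W_0$.

Let $\phi$ also be bounded and nondecreasing. Put $\psi(w,v)=\E[\phi(\min(\xi,w)+X+v)\mid X]$, which is nondecreasing in $w$. With oriented integrals,
\begin{equation}\label{eq:rearr}
\E\int_{W_0}^{W_1}\phi(T+X+v)\dd v=\E\int_{W_0}^{W_1}\psi(W_0,v)\dd v\le\E\int_{W_0}^{W_1}\psi(v,v)\dd v=0 .
\end{equation}
The inequality holds pointwise, for either order of $W_0$ and $W_1$. The last term vanishes because $(X,W_0)$ and $(X,W_1)$ have the same law. So replacing $W_1$ with $W_0$ can only increase the right side of \eqref{eq:palm}.

Next fix $v$ and put $T_v=\min(\xi,v)$. Since $X$ is exponential, $\E\int_0^X\phi(T_v+u)\dd u=\E\phi(T_v+X)/\lambda$. Hence
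\begin{equation}\label{eq:frozen}
\E\int_0^{X+v}\phi(T_v+u)\dd u=\frac1\lambda\E\phi(T_v+X)+v\,\E\phi(T_v+X+Uv)=\Big(\frac1\lambda+v\Big)\E\phi(D_\lambda(v)).
\end{equation}
Multiplying the density of $W$ by $(1/\lambda+v)/\E Y$ restores the missing factor $1+\lambda_iv$ and gives $p(v)$. Thus \eqref{eq:palm}--\eqref{eq:frozen} yield $\E\phi(\Delta_i)\le\E\phi(D_\lambda(V))$, which is the stochastic bound.

From \eqref{eq:D} we get $\E D_\lambda(v)=h(\lambda v)/\lambda$. This gives the upper bound in \eqref{eq:one}. The lower bound is proved in Appendix \ref{app:one}.

\section{AoI Analysis Using the Time-Reversal Technique}

\subsection{The Factor Two Under the Self-Preemptive Policy}\label{sec:upper}
The same variable $V$ also gives a lower bound for every competing policy. Define $\Gamma_\lambda(v)$ by
\begin{equation}\label{eq:Gamma}
\Pr(\Gamma_\lambda(v)\le u)=\begin{cases}\dfrac{\lambda u}{1+\lambda v},&0\le u<v,\\[2mm]1-e^{-\lambda u},&u\ge v.\end{cases}
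\end{equation}
This is a distribution function because $x/(1+x)\le1-e^{-x}$. Let $\Gamma_i$ denote the mixture $\Gamma_{\lambda_i}(V)$.

\begin{lemma}\label{lem:count}
If $\pi$ is admissible for $G$ and $0\le u<t$, then
\[
\sum_{i\in G}\Pr(\Delta_i^\pi(t)\le u)\le\sum_{i\in G}\Pr(\Gamma_i\le u).
\]
\end{lemma}
\begin{proof}
Consider the window $[t-u,t]$. Let $(q_1,\dots,q_K)$ be the occupancy of the stationary self-preemptive system at the start of the window. By \eqref{eq:erl}, we may take $V$ to be the time from the start of the window to the $(K+1)$th epoch after it. Let $P$ be the number of epochs in the window. Then $\{V>u\}=\{P\le K\}$ almost surely.

Let $Z$ be the number of epochs in the window that are available to $G$. Let $A$ be the number of sources of $G$ that generate a packet in the window. A source has age at most $u$ at time $t$ only if one of its packets is both generated and delivered in the window. The number of such sources in $G$ is therefore at most
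\begin{equation}\label{eq:min}
\min(Z,A)\le Z\,\mathbf 1\{V>u\}+A\,\mathbf 1\{V\le u\}.
\end{equation}
Generations in the window are independent of $V$, so
\begin{equation}\label{eq:A}
\E[A;V\le u]=\sum_{i\in G}(1-e^{-\lambda_iu})\Pr(V\le u).
\end{equation}

On $\{P\le K\}$, the self-preemptive policy uses the epochs of the window to serve $q_1,\dots,q_P$. So $Z$ counts the members of $G$ among these. Suppose that the set of queued sources is $H\ni i$, with $|H|=k$. Given $P\le k$, source $i$ is among the first $P$ with probability $P/k$. Since $P$ is Poisson with mean $u$ and independent of the initial occupancy,
\[
\frac1k\E[P;P\le k]=\frac uk\Pr(P\le k-1)=u\int_u^\infty\frac{v^{k-1}e^{-v}}{k!}\dd v .
\]
Multiply by the probability $\nu_0k!\prod_{j\in H}\lambda_j$ of $H$, and sum over $H\ni i$ and $i\in G$. This gives
\begin{equation}\label{eq:Z}
\E[Z;V>u]=\sum_{i\in G}\lambda_iu\int_u^\infty\nu_0e^{-v}\prod_{j\ne i}(1+\lambda_jv)\dd v=\sum_{i\in G}\E\Big[\frac{\lambda_iu}{1+\lambda_iV};V>u\Big].
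\end{equation}
By \eqref{eq:Gamma}, the sum of \eqref{eq:A} and \eqref{eq:Z} is $\sum_{i\in G}\Pr(\Gamma_i\le u)$.
\end{proof}

Both bounds are mixtures over the same law, so it remains to compare them for one source and one value of $v$.

\begin{lemma}\label{lem:icx}
For all $\lambda,v>0$ and every penalty $f$, we have $\E f(D_\lambda(v))\le\E f(2\Gamma_\lambda(v))$.
\end{lemma}
\begin{proof}
By scaling, take $\lambda=1$ and $v=x$, and write $D$ and $\Gamma$ for the two variables. Put $d(t)=\Pr(\Gamma>t)-\Pr(D>2t)$. Every penalty is a constant plus a positive mixture of the functions $u\mapsto(u-2s)^+$, $s\ge0$. So it suffices to show that $\int_s^\infty d(t)\dd t\ge0$ for all $s\ge0$.

By \eqref{eq:frozen}, the density of $D$ at $u$ is $\Pr(T_x\le u<T_x+X+x)/(1+x)$. For $u<x$ it equals $(1-e^{-u})/(1+x)$ and is increasing. For $u>x$ it equals $\Pr(T_x+X>u-x)/(1+x)$ and is decreasing. For $u\ge2x$ it equals $e^{x-u}$, because $\E e^{T_x}=1+x$. Hence
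\[
d(t)=e^{-t}-e^{x-2t}\ge0\qquad\text{for }t\ge x .
\]

On $[0,x)$ we have $d(t)=\Pr(D\le2t)-t/(1+x)$. This function is continuous, convex on $[0,x/2]$, and concave on $[x/2,x)$. Also $d(0)=0$ and $d(x-)=1/(1+x)-e^{-x}\ge0$. Consequently, once $d$ is nonnegative at some $t>0$, it stays nonnegative.

So $d$ changes sign at most once, from negative to positive, and it is enough to check $s=0$. We have $\E\Gamma=x-x^2/(2(1+x))+e^{-x}$ and $\E D=h(x)$. Therefore
\[
2\int_0^\infty d(t)\dd t=2\E\Gamma-\E D=\frac{x^2+6(1+x)e^{-x}-4}{2(1+x)} .
\]
The numerator has derivative $x(2-6e^{-x})$. It is smallest at $x=\ln3$, where it equals $(\ln3)^2+2\ln3-2>0$.
\end{proof}

Theorem \ref{th:law} and Lemma \ref{lem:icx} give $\E f(\Delta_i)\le\E f(2\Gamma_i)$ for every $i$. Since $f$ is nondecreasing, Lemma \ref{lem:count} gives
\[
\sum_{i\in G}\E f(2\Delta^\pi_i(t))\ge\sum_{i\in G}\E f(2\min(\Gamma_i,t)).
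\]
As $t\to\infty$, the right side increases to $\sum_{i\in G}\E f(2\Gamma_i)$. This proves Theorem \ref{th:two}(a).

\begin{rem}\normalfont
Two elementary bounds hold for every policy. The age of a source is at least the time since its last generation, and the $j$th smallest age is at least the time since the $j$th last epoch. For $G=\cN$, applying these to the three terms of \eqref{eq:D} gives only the factor three. They do give the factor two for a blind round robin, which reserves every $N$th epoch for each source. That policy, however, has no constant guarantee for groups. If $\lambda_1=1$ and the other sources are almost silent, then almost no epoch is used by them, yet source $1$ has an average AoI above $N/2$.
\end{rem}

\subsection{Sharpness of the Factor Two}\label{sec:sharp}
We may assume $1\le c<2$. Choose $\varepsilon>0$ with $z=c(1+\varepsilon)<2$, and then choose $x$ so large that
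\begin{equation}\label{eq:x}
e^{x(2+\varepsilon-z)}>c(1+x).
\end{equation}
Take $\lambda_1=x/N$, $\lambda_2=\dots=\lambda_N=1$, and $f(u)=(u/N-z)^+$. We let $N\to\infty$.

The density of $1+V$ is proportional to $e^{-y}y^{N-1}(1-\lambda_1+\lambda_1y)$ on $y\ge1$. This is a mixture of $\Er(N)$ and $\Er(N+1)$, conditioned to exceed $1$. Hence $V/N\to1$ in probability.

Drop $T\ge0$ from \eqref{eq:palm} and compute as in \eqref{eq:frozen}, using the independence of $X$ and $W_1$. This gives $\E f(\Delta_1)\ge\E f(BUV+X)$. The variable $(BUV+X)/N$ converges in law to $B'U+X'$, where $B'$ is Bernoulli with mean $x/(1+x)$ and $X'\sim\Ex(x)$. By Fatou's lemma and $z\ge1$,
\begin{equation}\label{eq:low}
\liminf_{N\to\infty}\E f(\Delta_1)\ge\frac{e^{-xz}}{x}\,\E e^{xB'U}=\frac{e^{x(1-z)}}{x(1+x)} .
\end{equation}

For the competing policy, list the sources $2,\dots,N$, and insert source $1$ after every $m=\lceil\sqrt N\rceil$ entries and at the end. The list has length $n=N+O(\sqrt N)$. Let $\pi$ go through the list cyclically, one entry per epoch, and deliver the newest packet of the listed source, if there is one. This policy is causal.

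The age of a source is at most the time since its last turn plus the time from that turn back to its preceding generation. So for every $t$, the age $\Delta_1^\pi(t)$ is stochastically at most a sum of $\Er(m+1)$ and $\Ex(x/N)$ variables. Likewise $\Delta_j^\pi(t)\le_{\rm st}\Er(n+1)$ for $j\ge2$.

Now $f(cu)=c(u/N-1-\varepsilon)^+$. By the Chernoff bound, the contribution of each source $j\ge2$ is exponentially small in $N$. Therefore
\[
C_\cN^\pi(f,c)\le\frac{c\,e^{-x(1+\varepsilon)}}{x}+o(1).
\]
By \eqref{eq:x} and \eqref{eq:low}, this is less than $\E f(\Delta_1)$ for large $N$. This proves Theorem \ref{th:two}(b).

\subsection{The AoI Under the Non-Preemptive Policy}\label{sec:np}
Both source-aware policies have the same occupancy process. Let $S\sim\Ex(1)$ be the service time of the slot that ends at a typical delivery of source $i$. Under the non-preemptive policy, replacement stops when service starts. Given the occupancy path, the age at delivery can therefore be generated as $\hat T=\min(S+\xi,W_0)$. Using the same $\xi$ for both policies gives $T\le\hat T\le T+S$.

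This yields a coupling with $\Delta_i\le\hat\Delta_i\le\Delta_i+S_i$. Here $S_i$ is the service time of the last completed slot of source $i$, seen at a stationary time. Averaging over cycles gives $\Pr(S_i>t)=\E[Y;S>t]/\E Y$.

The variables $X$ and $W_1$ are independent and have log-concave densities. Hence $Y$ has a log-concave density, and so an increasing failure rate. Such a variable satisfies $\E(Y-y)^+\le\E Y\Pr(Y>y)$ \cite{BP}. Integrating this differential inequality gives $\E(Y-y)^+\le\E Y\,e^{-y/\E Y}$. With $y=t\,\E Y$, we obtain
\[
\Pr(S_i>t)\le\frac{\E(Y-y)^++y\Pr(S>t)}{\E Y}\le(1+t)e^{-t}.
\]
The right side is the tail of $\Er(2)$. Thus $\E S_i^k\le(k+1)!\le(k+1)^k$. Apply Minkowski's inequality to a uniformly chosen source of $G$, and then use \eqref{eq:two}. This proves Theorem \ref{th:np}.

\section{First Moment of the AoI}\label{sec:mean}
For the average AoI we replace Lemma \ref{lem:count} with a bound that uses causality. The single-source value in it is that of \cite{SV1}. We include a proof because our policies also observe the other sources and the server.

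\begin{lemma}\label{lem:price}
For every $\beta\ge0$, we have $C^*\ge\sum_i\sqrt{\lambda_i^{-2}+\beta^2}-\beta^2/2$.
\end{lemma}
\begin{proof}
Fix a causal policy and a source of rate $\lambda$, with AoI $\Delta(t)$. Put $c=\beta^2/2$, $J=\sqrt{\lambda^{-2}+\beta^2}$, and $\theta=J-1/\lambda$. The function $F(y)=y/\lambda+\int_0^y(\theta-w)^+\dd w$ is increasing and concave, and $F(\theta)=c$. Checking the cases $y\le\theta$ and $y>\theta$ gives
\begin{equation}\label{eq:hjb}
F'(y)-\lambda(F(y)-c)^+=J-y .
\end{equation}
Let $a(t)\le\Delta(t)$ be the time since the last generation, with $a(0)=0$. Put $L(t)=\min\{F(\Delta(t)),\,c+F(a(t))\}$. This process changes in three ways.
\begin{itemize}
\item Between jumps it grows at rate at least $F'(\Delta)$, because $F'(a)\ge F'(\Delta)$.
\item A generation sets it to $\min\{F(\Delta),c\}$, so it drops by at most $(F(\Delta)-c)^+$.
\item After a delivery it is at least $F(a)$, so it drops by at most $c$.
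\end{itemize}
By causality, generations have intensity $\lambda$ given the past. Let $n(\tau)$ count the deliveries of this source up to time $\tau$. Then \eqref{eq:hjb} gives
\[
\E L(\tau)\ge\int_0^\tau(J-\E\Delta(t))\dd t-c\,\E n(\tau).
\]
Also $\E L(\tau)\le c+J\,\E a(\tau)\le c+J/\lambda$. Sum over the sources, whose expected number of deliveries is at most $\tau$ in total. Divide by $\tau$ and let $\tau\to\infty$.
\end{proof}

Let $b=\sqrt{1+2/x_*}$. Appendix \ref{app:ineq} shows that $\kappa b^2<3.7$ and that
\begin{equation}\label{eq:ineq}
h(x)\le\kappa\Big[\sqrt{1+b^2x^2}-\frac{b^2x^2}{2(1+x)}\Big]\qquad\text{for all }x\ge0 .
\end{equation}
Put $r(v)=\sum_i\lambda_i/(1+\lambda_iv)$. Apply \eqref{eq:ineq} with $x=\lambda_iv$, and Lemma \ref{lem:price} with $\beta=bv$. For every $v$, this gives
\[
\sum_i\frac{h(\lambda_iv)}{\lambda_i}\le\kappa\Big[\sum_i\sqrt{\lambda_i^{-2}+b^2v^2}-\frac{b^2v^2}2r(v)\Big]\le\kappa C^*+\frac{\kappa b^2}{2}v^2(1-r(v)).
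\]
By \eqref{eq:p}, $p'=(r-1)p$. Integration by parts then gives $\E[V^2(1-r(V))]=2\E V$, and \eqref{eq:erl} gives $\E V\le N+1$. So by \eqref{eq:one},
\[
\sum_i\E\Delta_i\le\kappa C^*+\kappa b^2(N+1).
\]
Under any policy, the $j$th smallest age at time $t$ is at least the smaller of $t$ and the time since the $j$th last epoch. Hence $C^*\ge N(N+1)/2$, and the last term above is at most $8C^*/N$. This proves Theorem \ref{th:mean}(a).

For part (b), let $\lambda=(1+x_*)/N$. Then $1/\lambda+V$ is $\Er(N+1)$ conditioned to exceed $N/(1+x_*)$. Hence $\lambda V\to x_*$ in $L^1$. Since $h$ is Lipschitz, \eqref{eq:one} gives
\begin{equation}\label{eq:sp}
\E\Delta_i=h(x_*)/\lambda+o(N).
\end{equation}

We compare this with a queued version of the threshold rule of \cite{SV1}. After each delivery of a source, ignore that source for a time $x_*/\lambda$, and then admit its next packet. Serve admitted packets in order, without replacement. This causal policy is a machine interference system. Its running times are independent copies of $R=x_*/\lambda+X$, and $\E R=N$.

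With one exponential server of rate $1$, the stationary probability that $k$ machines are down is proportional to $N!/((N-k)!\,(\E R)^k)$, whatever the law of $R$ \cite{BS}. For each fixed $k$ this weight tends to $1$, so the idle probability tends to $0$.

Let $W'$ be the sojourn time of an admitted packet. The throughput is $N/(N+\E W')$ and tends to $1$, so $\E W'=o(N)$. Since $W'$ is a mixture of Erlang laws with at most $N$ stages, $\E W'^2\le(N+1)\E W'=o(N^2)$.

The average AoI of a source is $\E[W_0'Y'+Y'^2/2]/\E Y'$, where $W'_0$ and $W'_1$ are successive sojourn times and $Y'=R+W_1'$. By the Cauchy--Schwarz inequality, it equals
\[
\frac{\E R^2}{2\E R}+o(N)=\frac{g(x_*)}{\lambda}+o(N).
\]
Together with \eqref{eq:sp}, this shows that the lower limit of the ratio is at least $h(x_*)/g(x_*)=\kappa$. Part (a) gives the matching upper limit, which proves Theorem \ref{th:mean}(b).

\section{Conclusion}
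We compared the source-aware self-preemptive policy with all other policies, for any number of independent Poisson sources and one exponential server. Over all convex penalties shared by the sources, its worst-case loss is exactly a factor two in the ages. For the sum average AoI against causal policies, its worst-case loss tends to $\kappa\approx1.536$ as the number of sources grows. Both results follow from a single mixing variable, which also gives the average AoI of each source to within one mean service time.

We have not determined i) whether the term $8/N$ in Theorem \ref{th:mean} and the additive term in Theorem \ref{th:np} can be removed, or ii) what holds for non-exponential service. Theorem \ref{th:two} controls the second moment but not the variance, so it does not solve the variance-constrained problem raised in \cite{MLC2}.

\appendices
\section{The Error Is at Most One Mean Service Time}\label{app:one}
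We use the notation of Lemma \ref{lem:cycle}. Take $\phi(u)=u$ in \eqref{eq:palm} and \eqref{eq:frozen}, and subtract. The terms that do not contain $T$ cancel, because $(X,W_0)$ and $(X,W_1)$ have the same law. Since $\E[T\mid W_0,W_1]=(1-e^{-\lambda W_0})/\lambda$, we obtain
\begin{equation}\label{eq:err}
\E D_\lambda(V)-\E\Delta_i=\frac{\E[T(W_0-W_1)]}{\E Y}=\frac{\E[e^{-\lambda W_0}(W_1-W_0)]}{1+\lambda\E W}.
\end{equation}
Put $\eta=1/(1+\lambda)$. Conditioning on $K_0$ and $K_1$, the last numerator equals
\begin{equation}\label{eq:split}
\E[\eta^{K_0+1}(K_1-K_0)]+(1-\eta)\,\E[(K_0+1)\eta^{K_0+1}].
\end{equation}
The second term is at most $\lambda\E W$, because $1-\eta\le\lambda$ and $\E[K_0+1]=\E W$. It remains to show that the first term is at most $1$.

Let $Q$ be the generator of $q'$, and let $\langle\cdot,\cdot\rangle$ be the inner product of its stationary law. The adjoint $Q^*$ generates the reversed chain. The form $\cE(\varphi,\chi)=-\frac12\langle\varphi,(Q+Q^*)\chi\rangle$ is symmetric and positive semidefinite. Indeed, $\cE(\varphi,\varphi)$ is half the stationary mean of the sum of the squared jumps of $\varphi$ per unit time.

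The chain need not be reversible. However, in each state the forward and reversed chains change the length of the list at the same rates. So if $\varphi$ depends only on the length, then $Q\varphi=Q^*\varphi$, and
\begin{equation}\label{eq:sym}
\langle\varphi,Q\chi\rangle=-\cE(\varphi,\chi)\qquad\text{for every }\chi .
\end{equation}

Let $\ell(q)=|q|$, $\zeta=\eta^{\ell+1}$, and $y=\lambda(\lambda-Q)^{-1}\ell$. Then $y(q)=\E[K_1\mid q'(0)=q]$ and $Qy=\lambda(y-\ell)$. By \eqref{eq:sym},
\[
\cE(y,y)=-\langle\ell,Qy\rangle-\langle y-\ell,Qy\rangle=\cE(\ell,y)-\lambda\|y-\ell\|^2\le\cE(\ell,y).
\]
The Cauchy--Schwarz inequality now gives $\cE(y,y)\le\cE(\ell,\ell)$.

Upward and downward jumps have the same stationary rate, which is at most $1$. Hence $\cE(\ell,\ell)\le1$. Each jump changes $\zeta$ by at most $1-\eta\le\lambda$, so $\cE(\zeta,\zeta)\le\lambda^2$. Using \eqref{eq:sym} once more, the first term of \eqref{eq:split} is
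\[
\langle\zeta,y-\ell\rangle=\frac{\langle\zeta,Qy\rangle}{\lambda}=-\frac{\cE(\zeta,y)}{\lambda}\le\frac{\sqrt{\cE(\zeta,\zeta)\,\cE(y,y)}}{\lambda}\le1 .
\]
So \eqref{eq:err} is at most $1$, which completes the proof of Theorem \ref{th:law}.

\section{The Constant $\kappa$ and Inequality \eqref{eq:ineq}}\label{app:ineq}
The derivative of $h/g=1+(1-e^{-x})/g$ has the sign of
\[
\frac{g(x)}{g'(x)}-(e^x-1)=\frac1x+\frac1{x+2}-(e^x-x-2).
\]
This expression is strictly decreasing. It is positive at $1.49$ and negative at $1.5$. So the maximizer $x_*$ is unique and lies in $(1.49,1.5)$.

At $x_*$ we have $\kappa-1=e^{-x_*}/g'(x_*)$, and $e^{-x}/g'(x)$ is decreasing. Evaluating at the two endpoints gives
\[
1.531<\kappa<1.538,\qquad1.527<b<1.531,\qquad3.5<\gamma:=\kappa b^2<3.7 .
\]

Let $\Psi(x)$ be the right side of \eqref{eq:ineq} minus the left side. Expanding the square shows that
\[
\Psi(x)=\kappa g(x)-h(x)-\kappa\,\frac{\big(1+x-\sqrt{1+b^2x^2}\big)^2}{2(1+x)} .
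\]
The function $\kappa g-h$ has its minimum $0$ at $x_*$, and $1+b^2x_*^2=(1+x_*)^2$. Hence $\Psi(x_*)=\Psi'(x_*)=0$. With $\omega(x)=(1+x)^2/(1+b^2x^2)$, differentiation gives
\begin{align*}
\Psi'(x)&=\frac{\gamma x}{\sqrt{1+b^2x^2}}-\frac{\gamma+1}{2}\Big(1-\frac1{(1+x)^2}\Big)-e^{-x},\\
(1+x)^3\Psi''(x)&=\gamma\big(\omega(x)^{3/2}-1\big)+(1+x)^3e^{-x}-1 .
\end{align*}

On $[0,x_*]$ we have $\omega\ge1$ and $(1+x)^3e^{-x}\ge1$, so $\Psi''\ge0$. On $[x_*,3]$ the function $\omega$ is decreasing, so $\omega^{3/2}\ge\omega(3)^{3/2}>0.6$. The unimodal function $(1+x)^3e^{-x}$ exceeds $3$ at both ends of this interval. Hence $(1+x)^3\Psi''>2-0.4\gamma>0$ there. So $\Psi$ is convex on $[0,3]$, and therefore nonnegative on $[0,3]$.

For $x\ge3$, use $\gamma x/\sqrt{1+b^2x^2}\ge\kappa b-\kappa/(2bx^2)$. This gives
\[
\Psi'(x)\ge\frac{\kappa b(2-b)-1}{2}+\frac1{(1+x)^2}\Big[\frac{\gamma+1}2-\frac{\kappa}{2b}\frac{(1+x)^2}{x^2}-(1+x)^2e^{-x}\Big].
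\]
The first term is positive because $b(2-b)>0.71$. The bracket exceeds $2.25-0.51\cdot\frac{16}9-16e^{-3}>0$. So $\Psi$ is increasing on $[3,\infty)$, and \eqref{eq:ineq} follows.

\end{document}
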